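# Constant, Exponential or Tower: The Iteration Complexity of BRiTE in the Length of the Thinking Process

Claude

*Autonomous unpublished manuscript*

## Abstract

BRiTE (Zhong et al., 2025) trains a language model by computing the posterior over thinking processes given a good evaluation, and then fitting the model to that posterior. We ask how many iterations it needs to learn a thinking process of $K$ steps. Each right step is rewarded up to the first mistake, and later steps incur a bounded cost, such as a length penalty. For models that generate the steps independently, we determine the worst-case answer for every kernel that can single out the right step, at all reward temperatures but one. At low temperature, $O(1)$ iterations suffice. At high temperature, the answer is $2^{\Theta(K)}$ if the indicator of the right step lies in the logit space. **For every other kernel, it is a tower of exponentials of height $K+O(1)$.** In all cases both updates are exact and BRiTE converges to the global optimum. Replaying a small fraction of base-model data reduces the tower to $O(K^2)$. Without the step structure, a polynomial-time Boolean verifier on $N$ independent tokens can force a tower of height $2^{\Omega(N)}$ from the uniform base model.

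## 1 Introduction

Language models are often taught to reason by training on their own successful attempts. Zhong et al. (2025) describe this practice through a graphical model in which an evaluation signal may grade the latent thinking process as well as the answer. Their algorithm, BRiTE, is a form of expectation-maximization (EM). When the logits lie in a reproducing kernel Hilbert space (RKHS) and the objective is concave, they bound its suboptimality after $T$ iterations by a KL divergence divided by $T$.

Divergences add over independent steps. One might therefore expect the number of iterations to grow linearly with the length of the thinking process, particularly if the signal grades every step. However, the resulting objective need not be concave. This raises a question: *how many iterations does BRiTE need to learn a thinking process of $K$ steps, and how does the answer depend on the kernel?*

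We make three contributions.

- We classify the worst-case number of iterations under a process reward, with matching upper and lower bounds (Theorem 3.3). It is constant, exponential, or a tower of height $K+O(1)$. The tower already occurs for two-token steps and an arbitrarily small length penalty.
- We show that mixing a fraction $\Theta(1/K)$ of base-model data into the fitting step gives $O(K^2)$ iterations for all these kernels (Proposition 3.7).
- For general signals on $N$ independent tokens, we prove a lower bound that is a tower of height $2^{\Omega(N)}$, on instances where BRiTE does reach the optimum (Theorem 4.1).

Thus BRiTE has no elementary iteration bound, even when it is run exactly and converges to the optimum.

### 1.1 Related Works

**EM-type Methods.** For one prompt, BRiTE coincides with reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007). Kunstner et al. (2021) analyze EM in exponential families as mirror descent. For tabular policies, Štrupl et al. (2022) prove global convergence and Brun and Sun (2026) give rates. Wang et al. (2026) allow inexact fitting in tabular bandits. These tabular models can represent the updated target policy, and ours in general cannot.

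**Lower Bounds for Ascent Methods.** Exponential lower bounds are known for $k$-means (Vattani, 2011) and for gradient descent near saddles (Du et al., 2017). Softmax policy gradient can take time doubly exponential in the effective horizon (Li et al., 2023). The closest work is by Anagnostides et al. (2026). In potential games they prove an exponential bound for multiplicative weights and a doubly exponential bound for fictitious play.

We use two ideas found there: an action falls behind while it waits, and an induced path in the cube forces many waits. Their criterion is approximate equilibrium, whereas ours is near-optimality. We know of no published non-elementary lower bound for EM.

**Evolutionary Algorithms.** With independent tokens, BRiTE is the iteration of Baum and Eagon (1967). Our process reward resembles the leading-blocks benchmarks used by Lehre and Nguyen (2019) for finite populations. Livnat et al. (2014) prove polynomial convergence for Boolean fitness under weak selection, using the noise of a finite population. The path in Section 4 is that of Horn et al. (1994).

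### 1.2 Notations

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$. We write $\delta_u$ for a point mass and $\mathbf 1_u$ for the indicator of a point. Positive constants $c,C$ may change between lines. They may depend on the fixed single-step data of Section 3.1, but not on $K$ or on the iteration.

## 2 Preliminaries

**The BRiTE Iteration.** Fix a prompt and include the answer in the thinking process $z$. Let $r(z)=\mathbb P(o=1\mid z)$ be the probability of a good evaluation. The $\psi$-step and $\theta$-step are

$$Q_t(z)=\frac{P_t(z)r(z)}{J_t},\qquad P_{t+1}=\arg\max_{P}\ \mathbb E_{Q_t}\log P,$$

where $J_t=\mathbb E_{P_t}r$ and $P$ ranges over the model class. The objective is $\log J_t$. As in every EM algorithm, it is nondecreasing.

**Finite Exponential Families.** Let $U$ be finite, let $V\subseteq\mathbb R^U$ be a subspace containing the constants, and let $\pi$ be a distribution of full support. Put $\mathcal E=\{P\propto\pi e^v:v\in V\}$. Let $\phi$ list a basis of $V$, and write $\mu(P)=\mathbb E_P\phi$.

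The map $\mu$ is a homeomorphism from the closure of $\mathcal E$ onto $\operatorname{conv}\phi(U)$, and it takes $\mathcal E$ onto the relative interior (Barndorff-Nielsen, 1978, Chapter 9). So for each distribution $Q$ there is a unique $\Pi(Q)$ in the closure of $\mathcal E$ with the same $V$-moments, and $\Pi$ is continuous. If $Q$ has full support, then $\Pi(Q)$ lies in $\mathcal E$ and maximizes $\mathbb E_Q\log P$ there. Directly from the definition of $\mathcal E$,

$$\sum_u w(u)\log\frac{P(u)}{\pi(u)}=0\qquad(P\in\mathcal E,\ w\in V^\perp).\tag{1}$$

## 3 Process Rewards and Iteration Complexity

### 3.1 A Thinking Process of $K$ Steps

A thinking process is a sequence $z\in U^K$, where $|U|\ge2$. One element $\star\in U$ is the right step. The model class consists of the products $P^1\otimes\dots\otimes P^K$ with each $P^k\in\mathcal E$. The base model is $P_0=\pi^{\otimes K}$, and we put $p=\pi(\star)$.

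We view $V$ as the RKHS of a kernel on steps. For uniform $\pi$, this is the parameterization of Zhong et al. with the sum of the $K$ step kernels. We assume that the model can concentrate on the right step.

**Assumption 3.1.** Some $g\in V$ has $g(\star)=0$ and $g\ge1$ elsewhere.

Let $F(z)$ be the position of the first wrong step, with $F=K+1$ if there is none. Fix $\Delta,\sigma>0$, and let $\xi_1,\dots,\xi_K:U\to[0,\sigma]$ be arbitrary costs. The reward and the evaluation signal are

$$R(z)=\Delta\,(F(z)-1)-\sum_{k>F(z)}\xi_k(z_k),\qquad r(z)=e^{R(z)-K\Delta}.$$

This is their exponential signal, with the temperature absorbed into $\Delta$ and $\sigma$. Only the all-right sequence has $r=1$. Define

$$T(K)=\sup_{\xi_1,\dots,\xi_K}\min\{t:J_t\ge1/2\}.$$

### 3.2 The Classification

We first compute the posterior. Put $\alpha=e^\Delta$, $s_k=P^k(\star)$ and $Z_k=\mathbb E_{P^k}e^{-\xi_k}$.

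**Lemma 3.2.** Define $\Gamma_K=\alpha$ and $\Gamma_k=\alpha(1-s_{k+1}+s_{k+1}\Gamma_{k+1})/Z_{k+1}$. Let

$$\tilde P^k=\frac{P^ke^{-\xi_k}}{Z_k},\qquad \hat P^k=\frac{P^k+(\Gamma_k-1)s_k\delta_\star}{1+(\Gamma_k-1)s_k},\qquad q_k=\prod_{j<k}\hat P^j(\star).$$

Then $q_k=Q(F\ge k)$, and BRiTE replaces $P^k$ by $\Pi(Q^k)$, where

$$Q^k=(1-q_k)\tilde P^k+q_k\hat P^k.$$

*Proof.* See Appendix A.1. ∎

Step $k$ therefore responds to its cost while an earlier step is wrong, and to its reward afterwards.

**Theorem 3.3.** Under Assumption 3.1, $J_t\to1$ for every $K$ and all costs. As $K\to\infty$:

1. If $e^\Delta p>1$, then $T(K)=O(1)$.
2. If $e^\Delta p<1$ and $\mathbf 1_\star\in V$, then $T(K)=2^{\Theta(K)}$.
3. If $e^\Delta p<1$ and $\mathbf 1_\star\notin V$, then $\mathrm{tow}(K-C)\le T(K)\le\mathrm{tow}(K+C)$.

*Proof.* See Appendices B.1 and B.2. ∎

The upper bounds in parts 2 and 3 also hold when $e^\Delta p=1$. We do not determine the growth at that value.

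No kernel lies between parts 2 and 3, because of the following geometric fact.

**Lemma 3.4.** There are a nonnegative $h\in V$ with nonempty zero set $G$ and an exponent $b\ge1$ such that $h(\star)>\mathbb E_\pi h$ and

$$P(\star)\le C\,(\mathbb E_Ph)^b\quad\text{for all }P\in\mathcal E\text{ sufficiently near }\pi_G:=\pi(\cdot\mid G).\tag{2}$$

If $\mathbf 1_\star\notin V$, one can take $b>1$.

*Proof.* See Appendix A.2. ∎

Informally, a step that pays the cost $h$ for $t$ iterations has $m=\mathbb E_Ph$ of order $e^{-ct}$. Once its turn comes, $m$ grows by $O(m^b)$ per iteration. Recovery takes $\Omega(t)$ iterations if $b=1$, and $e^{\Omega(t)}$ if $b>1$. The next step pays its cost throughout this recovery.

### 3.3 Connections to Existing Training Recipes

**Example 3.5 (Length penalty).** Let each step consist of two slots, each blank (0) or filled (1), with $\star=11$. Take one logit per slot and the uniform base model. Let $\Delta=1$, and charge a fixed $\lambda\in(0,0.1]$ for each slot filled after the first wrong step.

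The cost $h(u)=\lambda(u_1+u_2)$ satisfies (2) with $b=2$, and $pe^{\Delta+2\lambda}<1$. By Proposition B.2, BRiTE needs $\mathrm{tow}(K-O(1))$ iterations. Adding the feature $u_1u_2$ to each step gives an exponential upper bound. Halving the temperature instead gives $O(1)$, since $e^2/4>1$.

**Example 3.6 (Masking and richer logits).** Process supervision sometimes stops at the first mistake (Lightman et al., 2024). This corresponds to $\sigma=0$, for which inequality (7) below gives $O(K)$ iterations.

The bound is also $O(K)$ if the logit space is enlarged to contain $R$. In that case $P_t\propto P_0r^t$, and $r\le e^{-\Delta}$ away from the optimum. The slowdown thus depends on the model using the same parameters before and after a mistake.

### 3.4 Removing the Slowdown by Replay

A small amount of mixing, analogous to mutation in evolutionary algorithms, keeps waiting steps from falling behind.

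**Proposition 3.7.** Under Assumption 3.1, let the $\theta$-step fit $(1-\eta)Q_t+\eta P_0$, where $0<\eta\le c$. Then, for all costs, $J_t\ge1-CK\eta$ whenever $t\ge CK/\eta$. In particular, a suitable $\eta=\Theta(1/K)$ gives $J_t\ge1/2$ within $O(K^2)$ iterations.

*Proof.* See Appendix B.3. ∎

## 4 Unstructured Evaluation Signals

Now let $z\in\{0,1\}^N$, with independent tokens and one logit per token. BRiTE sets each token probability to its posterior value:

$$P_{t+1}(z_j=1)=P_t(z_j=1)\,\frac{\mathbb E_{P_t}[r\mid z_j=1]}{J_t}.$$

A general signal can make the same tokens wait many times.

**Theorem 4.1.** For all large $n$ there is a signal $r$ on at most $34n$ tokens, computable in time polynomial in $n$, with the following property. From every base model with token probabilities in $[1/3,2/3]$,

$$J_t\to1,\qquad\text{but}\qquad J_t<1/2\ \text{ for all }t\le\mathrm{tow}(2^{n-2}).$$

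From the uniform base model, the same holds for a $\{0,1\}$-valued signal on at most $36n$ tokens.

*Proof.* See Appendix C. ∎

In the Boolean case, fitting one posterior sample would give a point mass with success probability one. Fitting the exact posterior takes non-elementary time.

## 5 Conclusion

Under a process reward, two tests determine how BRiTE scales with the length of the thinking process: whether $e^\Delta p>1$, and whether $\mathbf 1_\star\in V$. Masking or replay removes the slow regimes.

These are worst-case results for exact updates and independent steps, and they make no prediction about a particular transformer. Two questions remain open. One is the critical case $e^\Delta p=1$. The other is whether the Boolean bound holds from a random base model, since our proof needs some token probabilities to equal $1/2$ exactly.

## A Missing Proofs in the Main Paper

### A.1 Proof of Lemma 3.2

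The fitting objective is a sum over steps, so it suffices to find the marginals of $Q$. The event $\{F<k\}$ depends only on earlier steps. On this event, $r$ depends on $z_k$ only through the factor $e^{-\xi_k(z_k)}$. The conditional posterior of $z_k$ is therefore $\tilde P^k$.

On $\{F\ge k\}$, every wrong value of $z_k$ gives $r$ the conditional mean $A_k=\alpha^{k-1-K}\prod_{i>k}Z_i$. Define $\Gamma_k$ by $\mathbb E_P[r\mid F>k]=\Gamma_kA_k$. The conditional posterior of $z_k$ is then $\hat P^k$, which also gives the formula for $q_k$. Finally, $\Gamma_K=\alpha$, and conditioning on step $k+1$ gives

$$\Gamma_kA_k=(1-s_{k+1}+s_{k+1}\Gamma_{k+1})A_{k+1}.$$

Since $A_{k+1}/A_k=\alpha/Z_{k+1}$, this is the stated recursion. ∎

### A.2 Proof of Lemma 3.4

If $\mathbf 1_\star\in V$, take $h=\mathbf 1_\star$ and $b=1$. Assume otherwise.

Call the zero set of a nonnegative function in $V$ a *face*. These are the preimages of the faces of $\operatorname{conv}\phi(U)$, including $\emptyset$ and $U$. By Assumption 3.1, $\{\star\}$ is a face.

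**Choice of $G$.** We have $\mu(\pi)\ne\phi(\star)$ because $\mathbb E_\pi g>0$. The ray from $\phi(\star)$ through $\mu(\pi)$ leaves the polytope, so some facet inequality $h_0\ge0$ strictly decreases along it. Hence $h_0(\star)>\mathbb E_\pi h_0$, and the zero set $G_0$ of $h_0$ omits $\star$.

The only face strictly containing a facet is $U$. If $G_0\cup\{\star\}$ were a face, $h_0$ would thus be a positive multiple of $\mathbf 1_\star$, which is excluded. So we may choose a minimal face $G\subseteq G_0$ for which $G\cup\{\star\}$ is not a face. It is nonempty.

Let $h_G\ge0$ in $V$ have zero set $G$. For small $\epsilon>0$, the function $h=h_0+\epsilon h_G$ has zero set $G$ and satisfies $h(\star)>\mathbb E_\pi h$.

**A linear dependence.** Put $D=U\setminus(G\cup\{\star\})$. No function in $V$ vanishes on $G\cup\{\star\}$ and is positive on $D$. By Gordan's alternative, some $w\in V^\perp$ is nonpositive and not identically zero on $D$. Pairing with $h_G$ shows that $w(\star)>0$. Normalize so that $w(\star)=1$. Pairing with the constant function gives

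$$b:=\sum_{u\in D}|w(u)|=1+\sum_{u\in G}w(u).$$

**The exponent exceeds one.** It suffices to find $f\in V$ that equals $1$ on $G$, vanishes at $\star$, and is positive on $D$. Pairing with $f$ then gives $\sum_Gw=\sum_D|w|f>0$.

If $\phi(G)$ is a single point, take a multiple of $g$. Otherwise, consider the facets $G'$ of $G$. By minimality, each $G'\cup\{\star\}$ is the zero set of some nonnegative $h'\in V$. On the affine hull of $\phi(G)$, the inequalities $h'\ge0$ define the bounded polytope $\operatorname{conv}\phi(G)$. No direction in that hull increases all the $h'$, so by Gordan's alternative a nontrivial nonnegative combination of them is constant on $G$. This constant is positive, since each $h'$ is positive somewhere on $G$. Rescaling gives $f$.

**Conclusion.** By (1),

$$\log P(\star)=\text{const}+\sum_{u\in D}|w(u)|\log P(u)-\sum_{u\in G}w(u)\log P(u).$$

The last sum is bounded near $\pi_G$, and $P(u)\le C\,\mathbb E_Ph$ for $u\in D$. This proves (2). ∎

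## B Convergence Results

### B.1 Upper Bounds in Theorem 3.3

We begin with a technical lemma. For a distribution $P$ on $U$, let

$$\gamma(P)=\max\{P'(\star):P'\text{ is a distribution with }\mu(P')=\mu(P)\}.$$

This function is concave, is unchanged by $\Pi$, and satisfies $P(\star)\le\gamma(P)\le1$.

**Lemma B.1.** There is a constant $A\ge1$ such that $P(\star)\ge c\,\gamma(P)^A$ for all $P\in\mathcal E$.

*Proof.* Let $P'$ attain $\gamma=\gamma(P)$. We may assume $P(\star)<\gamma/2$. Then $w=P'-P\in V^\perp$ has $w(\star)>\gamma/2$.

A nonzero vector of a subspace is *elementary* if its support is minimal. There are finitely many up to scaling. Every vector of $V^\perp$ is a sum of at most $|U|$ elementary vectors whose nonzero entries agree with it in sign (Rockafellar, 1969). So one summand of $w$ has the form $\lambda e$, with $e(\star)=1$ and $\lambda\ge\gamma/(2|U|)$.

Where $e(u)<0$, we have $P(u)\ge-w(u)\ge\lambda|e(u)|$. Apply (1) to $e$, using $P(u)\le1$ at its other positive entries:

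$$\log P(\star)\ge-C+\sum_{e(u)<0}|e(u)|\log\big(\lambda|e(u)|\big).$$

There are finitely many choices of $e$, so the lemma follows. ∎

**Two inequalities.** The recursion in Lemma 3.2 gives $\Gamma_j\ge\alpha$ and $\Gamma_j\ge\alpha s_{j+1}\Gamma_{j+1}$. Also $1-\hat P^j(\star)\le(1-s_j)/(\Gamma_js_j)$. Hence, for $k\le l\le K$,

$$1-q_{k+1}\le\sum_{j\le k}(1-s_j)\prod_{i=j}^{l}(\alpha s_i)^{-1}.\tag{3}$$

Put $n_k=\mathbb E_{P^k}g$, so that $1-s_k\le n_k\le\|g\|_\infty(1-s_k)$. Since $\Pi$ preserves the mean of $g$,

$$n_k(t+1)\le n_k(t)\left[e^\sigma(1-q_k)+\frac1{1+(\alpha-1)s_k}\right].\tag{4}$$

**Learned steps stay learned.** Let $C_0=1/(\sqrt\alpha-1)$. Choose $\delta>0$ so small that $\alpha(1-\delta)\ge\sqrt\alpha$, $C_0\delta\le1/2$, and

$$\rho:=e^\sigma C_0\delta+\frac1{1+(\alpha-1)(1-\delta)}<1.$$

If $n_1,\dots,n_k\le\delta$, then (3) with $l=k$ gives $1-q_{k+1}\le C_0\max_{j\le k}n_j$. Since $q_j$ is nonincreasing in $j$, (4) contracts each of $n_1,\dots,n_k$ by the factor $\rho$.

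Let $\tau_k$ be the first time at which $n_1,\dots,n_k\le\delta$, with $\tau_0=0$. The contraction holds at all later times, so

$$\sum_{t\ge\tau_k}\big(1-q_{k+1}(t)\big)\le C.\tag{5}$$

**The next step.** We have $\tilde P\ge e^{-\sigma}P$ pointwise, and $\hat P$ is a mixture of $P$ and $\delta_\star$. By concavity, one iteration multiplies $\gamma(P^{k+1})$ by at least

$$(1-q_{k+1})e^{-\sigma}+q_{k+1}\ge e^{-\sigma(1-q_{k+1})}.$$

Together with (5), this gives

$$\gamma(P_t^{k+1})\ge c\,e^{-\sigma\tau_k}\quad\text{for all }t.\tag{6}$$

By Lemma B.1, $s_{k+1}(t)\ge\underline s:=ce^{-A\sigma\tau_k}$. The bracket in (4) for step $k+1$ is therefore at most

$$\frac{1+\alpha e^\sigma(1-q_{k+1})}{1+(\alpha-1)\underline s}.$$

By (5), the product of the numerators over $t\ge\tau_k$ is bounded. Hence

$$\tau_{k+1}\le\tau_k+Ce^{A\sigma\tau_k}.\tag{7}$$

In particular, every $\tau_k$ is finite. Since $J_t\ge\prod_ks_k\ge1-\sum_kn_k$, we get $J_t\to1$, and $J_t\ge1/2$ by time $\tau_K+C\log(2K)$.

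**Part 3.** For a large constant $B$, (7) gives $\tau_{k+1}+1\le e^{B(\tau_k+1)}$. The numbers $y_k=2B(\tau_k+1)$ then satisfy $y_{k+1}\le e^{y_k}$. Thus $T(K)\le\mathrm{tow}(K+C)$.

**Part 2.** If $\mathbf 1_\star\in V$, then $\gamma(P)=P(\star)$ and $\Pi$ preserves the probability of $\star$. Consider step $k+1$ at a time $t\ge\tau_k$, and drop its index. We have $q\ge1/2$. With $E=1+(\alpha-1)s\le\alpha$,

$$Q(\star)\ge\frac{q\alpha s}{E},\qquad1-Q(\star)\le(1-s)\Big(\frac qE+(1-q)e^\sigma\Big).$$

So the odds $s/(1-s)$ are multiplied by at least $\alpha/(1+2\alpha e^\sigma(1-q))$. By (5) and (6), $\tau_{k+1}\le(1+\sigma/\Delta)\tau_k+C$. Thus $T(K)=O((1+\sigma/\Delta)^K)$.

**Part 1.** Suppose $\alpha p>1$. The posterior probability that step $k$ is wrong is at most $1-q_{k+1}$. So (3), at time $0$ with $l=K$, gives

$$n_k(1)\le C(\alpha p)^{-(K-k)}.$$

Hence $\tau_{K-k_0}\le1$ for a constant $k_0$, and (7) gives $\tau_K\le C$. At time $\max(1,\tau_K)$ we have $\sum_kn_k\le C$. This sum then contracts by $\rho$ per iteration, so $T(K)=O(1)$. ∎

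### B.2 Lower Bounds in Theorem 3.3

If $\alpha p<1$, scale the function $h$ of Lemma 3.4 so that $\max h\le\sigma$ and $\alpha pe^{\max h}<1$. Both lower bounds then follow from the next statement, in which constants may depend on $h$.

**Proposition B.2.** Let $h,G,b$ have the properties in Lemma 3.4. Suppose $\kappa p<1$, where $\kappa=\alpha e^{\max h}$, and let every $\xi_k$ equal $h$. For large $K$, reaching $J_t\ge1/2$ takes at least $2^{cK}$ iterations if $b=1$, and at least $\mathrm{tow}(K-C)$ iterations if $b>1$.

*Proof.* Decreasing $b$ preserves (2), so assume $b\le3/2$.

**Step 1: distant steps initially follow their cost.** Fix $p'\in(p,1/\kappa)$, and put $\bar\Gamma=\kappa/(1-\kappa p')$. Suppose $s_j\le p'$ for all $j\ge k$. Backward induction from $\Gamma_j\le\kappa(1+p'\Gamma_{j+1})$ gives, for $j\ge k$,

$$\Gamma_j\le\bar\Gamma,\qquad\hat P^j(\star)\le\min(\bar\Gamma s_j,\vartheta),\qquad q_j\le\vartheta^{j-k},\tag{8}$$

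where $\vartheta=\bar\Gamma p'/(1-p'+\bar\Gamma p')<1$.

Let $\pi_t\propto\pi e^{-th}$. These distributions lie in $\mathcal E$ and converge to $\pi_G$. Moreover $\pi_t(\star)\le p$, because

$$\tfrac{d}{dt}\log\pi_t(\star)=\mathbb E_{\pi_t}h-h(\star)\le\mathbb E_\pi h-h(\star)<0.$$

We claim that for every integer $t\ge0$ and every $\epsilon>0$ there is $k(t,\epsilon)$, independent of $K$, such that $\|P_t^j-\pi_t\|_1\le\epsilon$ for all $j\ge k(t,\epsilon)$.

This is clear at $t=0$. Assume it at $t$, and take $\epsilon'<p'-p$. For $j\ge k(t,\epsilon')+l$, (8) gives $q_j\le\vartheta^l$, while $\tilde P_t^j$ is within $C\epsilon'$ of $\pi_{t+1}$. So $Q_t^j$ is as close to $\pi_{t+1}$ as we wish. The claim at $t+1$ follows because $\Pi$ is continuous and fixes $\pi_{t+1}$.

**Step 2: estimates near $\pi_G$.** Write $m_j=\mathbb E_{P^j}h$. Let $h_{\min}$ be the least positive value of $h$, and put $\lambda=e^{-h_{\min}/2}$. Choose $\varrho>0$ so small that every member of

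$$\mathcal N=\{P\in\mathcal E:\|\mu(P)-\mu(\pi_G)\|\le3\varrho\}$$

satisfies (2), $P(\star)\le p'$ and $P(G)\ge\lambda$.

Suppose all steps $j\ge k$ lie in $\mathcal N$. For these steps,

$$\mathbb E_{\tilde P^j}h\le\frac{e^{-h_{\min}}m_j}{P^j(G)}\le\lambda m_j,\qquad\mathbb E_{\hat P^j}h\le m_j+\bar\Gamma s_jh(\star)\le m_j+Cm_j^b.$$

For $j>k$, (8) gives $q_j\le\hat P^k(\star)\le Cm_k$. Also, $\tilde P^j$ and $\hat P^j$ are within $C\,P^j(U\setminus G)\le Cm_j$ of $P^j$. Moment matching therefore yields

$$m_k(t+1)\le m_k+Cm_k^b,\tag{9}$$

$$m_j(t+1)\le(\lambda+Cm_k)\,m_j\qquad(j>k),\tag{10}$$

$$\|\mu(P_{t+1}^j)-\mu(P_t^j)\|\le Cm_j\qquad(j\ge k).\tag{11}$$

For $0<M\le1$, define $\ell(M)=\lfloor cM^{1-b}\rfloor$ if $b>1$, and $\ell(M)=\lfloor c\log(1/M)\rfloor$ if $b=1$. If $c$ is small, any nonnegative sequence with $x_0\le M$ and $x_{i+1}\le x_i+Cx_i^b$ satisfies

$$\sum_{i\le\ell(M)}x_i\le C\sqrt M.\tag{12}$$

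Indeed, for $b>1$ all these terms are at most $2M$, and $2-b\ge1/2$. For $b=1$, sum the bounds $x_i\le M(1+C)^i$.

**Step 3: each step delays the next.** Put $\lambda_1=(1+\lambda)/2$, and fix a sufficiently small constant $\eta>0$. By Step 1 there are constants $t_0,k_0$ such that, at time $t_0$, every step $j\ge k_0$ has $m_j\le\eta$ and a moment vector within $\varrho$ of $\mu(\pi_G)$. Define

$$d_{k_0}=0,\qquad d_{k+1}=d_k+\ell(\eta\lambda_1^{d_k}).$$

We prove by induction on $k$ that, for all $j\ge k$ and $0\le i\le d_k$,

$$m_j(t_0+i)\le\eta\lambda_1^i,\qquad\|\mu(P^j_{t_0+i})-\mu(\pi_G)\|\le2\varrho.\tag{13}$$

The case $k=k_0$ holds by construction. Assume the case $k$, and consider the next $\ell(\eta\lambda_1^{d_k})$ iterations. As long as all steps $j\ge k$ have remained in $\mathcal N$, the following hold.

- By (9) and (12), the values of $m_k$ in this period sum to at most $C\sqrt\eta$.
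- By (11), the moment vector of step $k$ moves by at most $C\sqrt\eta\le\varrho$ in this period.
- By (10), every $m_j$ with $j>k$ continues to contract by $\lambda+C\sqrt\eta\le\lambda_1$.
- By (11), the moment vector of each step $j>k$ has moved by at most $C\eta/(1-\lambda_1)\le\varrho$ since time $t_0$.

So no step $j\ge k$ leaves $\mathcal N$ in this period, and (13) holds for $k+1$.

**Step 4: counting iterations.** If $b=1$ and $\eta$ is small, then $d_{k+1}\ge(1+c)d_k+1$.

If $b>1$, put $\beta=(b-1)\log(1/\lambda_1)$. For small $\eta$,

$$\beta d_{k+1}\ge\beta\lfloor c\eta^{1-b}e^{\beta d_k}\rfloor\ge e^{\beta d_k}.$$

Thus $d_k\ge\mathrm{tow}(k-C)$ for large $k$.

Finally, take $k=K-k_1$, where the constant $k_1$ satisfies $\alpha^{-k_1}\le1/4$. If step $k$ is wrong, then $r\le1/4$. By (13),

$$J_{t_0+d_k}\le\tfrac14+\eta/h_{\min}<\tfrac12.$$

Monotonicity of $J_t$ completes the proof. ∎

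### B.3 Proof of Proposition 3.7

Replay adds at most $\eta\|g\|_\infty$ to the right side of (4). Put $B=2\|g\|_\infty/(1-\rho)$, and take $\eta$ small enough that $B\eta\le\delta$.

Suppose $n_1,\dots,n_k\le B\eta$. This persists, since $\rho B\eta+\eta\|g\|_\infty\le B\eta$. It also gives $1-q_{k+1}\le C_0B\eta$. The argument for (6) now shows that

$$\gamma(P_{t+1}^{k+1})\ge(1-C\eta)\,\gamma(P_t^{k+1})+\eta p.$$

After $\lceil1/\eta\rceil$ further iterations, $\gamma(P^{k+1})$ stays above a positive constant. By Lemma B.1, so does $s_{k+1}$.

For small $\eta$, the bracket in (4) is then at most a constant less than one, so $n_{k+1}\le\delta$ after $O(1)$ more iterations. From then on the bracket is at most $\rho$, and $n_{k+1}\le B\eta$ after $O(\log(1/\eta))$ more. Induction on $k$ gives $J_t\ge1-BK\eta$ for $t\ge CK/\eta$. ∎

## C Proof of Theorem 4.1

Put $d=2^{-n}$. All estimates are for sufficiently large $n$.

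**The signal.** Start from the path consisting of the empty string, and repeat the following operation $n-1$ times. List the path with suffix $00$, then its last vertex with suffix $10$, then the reversed path with suffix $11$.

The result is a path $w_0,\dots,w_M$ in $\{0,1\}^{2n-2}$ with $M=2^n-2$. By induction, only consecutive vertices are adjacent in the cube. The recursion also finds the position of a string in polynomial time. Put $\operatorname{val}(w_i)=(i+2)d$, and $\operatorname{val}=0$ off the path.

A response consists of $m=30n$ gate tokens and two drafts $u,v\in\{0,1\}^{2n-2}$. The gate is *open* if all its tokens equal $1$. Define

$$r=\begin{cases}\min(\operatorname{val}(u),\operatorname{val}(v))&\text{if the gate is open},\\ d\cdot\mathbf 1\{u=v=w_0\}&\text{otherwise.}\end{cases}$$

Each value of each token occurs in a response with $r>0$. So all token probabilities remain in $(0,1)$.

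**Opening the gate.** Let $\omega$ be the probability that the gate is open. Let $\epsilon$ be the expected number of draft tokens that disagree with $w_0$. Initially $\omega\le(2/3)^m$ and $J_0\ge d\,3^{-4n}$. After one iteration, therefore,

$$\epsilon\le4n(2/3)^m3^{4n}/d\le d^7.$$

At later iterations $J\ge(1-\epsilon)(1+\omega)d$. Given that a particular draft token disagrees with $w_0$, the mean of $r$ is at most $\omega(2d+\epsilon)$. So $\epsilon$ is multiplied by at most

$$\frac{2\omega}{1+\omega}e^{2\epsilon/d}\le\exp\Big(2d^6-\frac{1-\omega}2\Big).$$

It thus stays at most $d^7$ until $1-\omega<d^4$.

This eventually happens. Opening the gate never lowers $r$, and doubles it when $u=v=w_0$. Hence the odds of each gate token are multiplied by at least $1+3^{-m}$ at every iteration.

**One phase.** Phase $i$ moves both drafts from $w_i$ to $w_{i+1}$. Let $j$ be the coordinate that changes, and put $a=(i+2)d$. Let $x,y$ be the probabilities that $u_j,v_j$ have the new value.

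Every other token has a default value, which is $1$ for a gate token and the entry of $w_i$ for a draft token. Now let $\epsilon$ denote the expected number of these tokens that are not at their default. The phase starts with

$$\epsilon\le3d^3,\qquad x,y\le1/Y_i,\tag{14}$$

where $Y_0=d^{-3}$ and $Y_{i+1}=e^{2\sqrt{Y_i}}$. Opening the gate establishes (14) for $i=0$.

With all other tokens at their default, $r=a+d$ if both $u_j$ and $v_j$ are new, and $r=a$ otherwise. Since $a\ge2d$, allowing non-default tokens changes each resulting mean by a factor between $e^{-\epsilon/d}$ and $e^{\epsilon/d}$. Writing $e^{\pm s}$ for a factor in $[e^{-s},e^s]$, we obtain

$$x'=x\,\frac{a+dy}{a+dxy}\,e^{\pm2\epsilon/d},\qquad1-x'=(1-x)\,\frac a{a+dxy}\,e^{\pm2\epsilon/d},\tag{15}$$

and symmetrically for $y$.

Suppose instead that exactly one other token is not at its default.

- If it is in $u$ and $u_j$ is old, then $u$ is $w_{i-1}$ or lies off the path, so $r\le a-d$.
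- If it is in $u$ and $u_j$ is new, then $r\le\operatorname{val}(v)$, whose mean is $a+dy$.
- If it is a gate token, then $r\le d\le a-d$.

Tokens of $v$ are symmetric. Averaging over $u_j,v_j$, the mean of $r$ is always at most $a+dxy-d\min(1-x,1-y)$. Further non-default tokens add at most $\epsilon$. Since $d\le a+dxy\le1$, this gives

$$\epsilon'\le\epsilon\exp\big(2\epsilon/d-d\min(1-x,1-y)\big).\tag{16}$$

*The wait.* For the first $\lfloor Y_i/6\rfloor$ iterations, $x,y\le e/Y_i$ and $\epsilon$ contracts by $e^{-d/2}$. These two statements follow by simultaneous induction. The contraction follows from (16), and it gives $\sum\epsilon/d\le12d$. By (15), $\log x$ and $\log y$ then grow by at most $e/6+24d<1$ in total.

Because $Y_i\ge d^{-3}$, at the end of the wait

$$\epsilon\le e^{-d\lfloor Y_i/6\rfloor/2}\le e^{-2\sqrt{Y_i}}\le d^7.$$

*The transition.* Continue until $\max(1-x,1-y)\le d^3$. Until then, $(1-x)/(1-y)$ lies in $[1/2,2]$ and $\epsilon$ contracts by $e^{-d^4/4}$.

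Again the induction is simultaneous. The ratio bound gives $\min(1-x,1-y)\ge d^3/2$, so (16) gives the contraction. This period therefore adds at most $8d^2$ to $\sum\epsilon/d$. By (15), the absolute logarithm of the ratio stays below $2d^3+4(12d+8d^2)<\log2$.

The transition ends in finite time. Otherwise, (15) and the summability of $\epsilon$ would keep $x,y$ bounded away from zero, and would then force $1-x$ and $1-y$ to zero.

At its end, the tokens $u_j,v_j$ contribute at most $2d^3$ to the next value of $\epsilon$. All other deviation probabilities sum to at most $1/Y_{i+1}\le d^7$. So (14) holds for the next phase.

**Conclusion.** After the last phase, measure deviations from the response with open gate and $u=v=w_M$. Their expected number is $\epsilon\le3d^3$. This response has $r=1$, and each of its neighbors has $r\le1-d$. Each iteration therefore multiplies $\epsilon$ by at most $(1-d+\epsilon)/(1-\epsilon)\le e^{-d/2}$. Hence $J_t\to1$.

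At the start of phase $i=2^{n-2}$, however, $J_t\le(i+3)d<1/2$. The preceding phase alone lasted at least

$$\lfloor Y_{i-1}/6\rfloor\ge\sqrt{Y_{i-1}}\ge\mathrm{tow}(i)$$

iterations. Monotonicity of $J_t$ gives the lower bound.

**The Boolean verifier.** Append $2n$ tokens, and take their XORs in disjoint pairs to form an integer $I\in\{0,\dots,2^n-1\}$. Accept exactly when $I<2^nr$. Note that $2^nr$ is an integer.

When the new tokens are uniform, $I$ is uniform even after conditioning on any one of them. Their posterior probabilities therefore remain $1/2$ at every iteration. The original tokens and the values $J_t$ evolve exactly as before. ∎
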